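# From Entropy to Projected Scores: A Dichotomy for Polynomial Libraries in System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based dictionary selection removes the library terms whose deletion barely changes the projected signal. Its guarantees depend on the distance from each term to the span of the others, and a score measures the model only on the data. We study both issues as the degree $p$ of a polynomial library grows, for data drawn from an ergodic measure of an analytic flow. In three dimensions, positive entropy alone implies that these distances are at least $e^{-Cp}$. It also implies that the score controls the pruned model and its full Jacobian around almost every orbit segment, with a loss only polynomial in $p$. In $\mathbb R^d$ the same holds for every hyperbolic measure whose stable and unstable conditional measures charge no analytic hypersurface. No uniform hyperbolicity, genericity or lower bound on dimension is assumed. For SRB measures the condition is sharp: when it fails, the smallest distance collapses to $\exp(-cp^{d/(d-1)})$ outside an arbitrarily small fraction of the data. We deduce an automatic stopping rule for score-based selection.

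**MSC codes** 37M10, 37D25, 32U20, 41A17, 93B30

**Keywords** SINDy, Dictionary Selection, System Identification, Nonuniform Hyperbolicity, Markov Inequality, Pluripolar Sets

## 1 Introduction

Sparse Identification of Nonlinear Dynamics (SINDy) regresses observed derivatives on a library of candidate functions [2]. Thresholding the coefficients can discard small terms that decide stability. Cho, Amaral, Klishin, Oishi and Brunton [1] therefore prune by a *projected score*, the change in the fitted signal caused by deleting a set of terms.

Their analysis assumes that every library item stays a distance $\omega$ from the span of the others, and that the projected dynamics does not blow up. Among their open problems are an automatic selection rule and the relation between selection and dynamical behavior.

Neither assumption is harmless, because the library is evaluated along a trajectory. Consider the pitchfork example of [1]: $\dot x=x/2-x^3$, $\dot y=-y$, started at $(-1.5,1)$. Along this trajectory
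$$R(x,y)=1-2x^2+\tfrac{14}{9}x^2y$$
vanishes identically. Up to rounding, the spurious SINDy model reported there is the true field plus $(1.766,\,4.087)\,R$. It fits the data exactly, yet it turns the sink into a saddle with an eigenvalue near $7.2$.

We ask which dynamics keep a polynomial library independent, and when a small score guarantees a small change in the dynamics. The answer is a single condition on the invariant measure, and in three dimensions positive entropy implies it.

### 1.1 Related work

Tran and Ward [3] used ergodicity to recover chaotic polynomial systems. The closest work is that of Shumaylov et al. [4]. They show that an attractor of Hausdorff dimension above $d-1$ determines an analytic vector field, and they prove stability of least squares in a fixed finite-dimensional space.

Das, Dattge and Prömel [5] prove convergence along the observed trajectory, assuming a fixed library with a positive definite Gram matrix. The role of that matrix in recovery is studied in [6]. Park, Yang and Chandramoorthy [7] observe that a small regression error need not give correct Lyapunov exponents, and their guarantees assume an accurate Jacobian. For a fixed dictionary, backward selection succeeds when the noise is small compared with the smallest singular value [8, 9].

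Remez-type inequalities are known for various sets of dimension above $d-1$ [10, 11]. Our measures may have much smaller dimension. For the link between Markov inequalities and pluripotential theory on compact sets, see [12].

Two ideas in our proofs are borrowed. Tracking the decay of a doubling index across scales comes from Logunov and Malinnikova [13]. Lowering the degree by $L^2$ extension adapts Demailly's approximation of plurisubharmonic functions [14].

### 1.2 Contributions and Paper Structure

1. We bound the conditioning of the library and prove a Markov-type inequality for nonuniformly hyperbolic measures (Theorem 1).
2. We show that the hypothesis is necessary for SRB measures, with a gap between the two possible behaviors (Theorem 2).
3. We derive guarantees for score-based selection with a growing library (Theorem 3).
4. We verify the hypothesis for quadratic systems in every $\mathbb R^d$, $d\ge3$, whose attractors have dimension at most three (Proposition 1).

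**Paper Structure.** Section 2 fixes notation and lists the results we cite. Section 3 states the dichotomy, Section 4 applies it to selection, and Section 5 gives examples. The proofs are in Appendix A.

## 2 Background

### 2.1 Notation

Let $f$ be a real-analytic vector field on an open subset of $\mathbb R^d$, $d\ge2$, with flow $\varphi^t$. Let $\mu$ be an ergodic invariant probability measure with compact support $K$, not concentrated at an equilibrium.

Fix a ball $\Omega\subset\mathbb C^d$, centered at $0$, that contains the closed unit polydisc and the $2$-neighborhood of $K$. Write $\|P\|_\Omega=\sup_\Omega|P|$. This norm dominates every coefficient of a polynomial $P$.

The letter $B$ denotes a complex unit ball. A *$k$-patch* is a set $\Theta(\frac12B)$, where $B\subset\mathbb C^k$ and $\Theta:B\to\Omega$ is holomorphic. Positive constants $c,C$ may change from line to line and never depend on the degree $p\ge1$.

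### 2.2 Score

The library $D$ consists of the $n_p\le(p+1)^d$ monomials of degree at most $p$, evaluated at $m$ samples. Let $\|\cdot\|_m$ be the root mean square over the samples, and let $\mathcal P_D$ be the projection onto the span of $D$. For a target $y$, the score of a set $\mathcal A$ of items is
$$\operatorname{Score}(\mathcal A)=\|(\mathcal P_D-\mathcal P_{D\setminus\mathcal A})y\|_m .$$
This is the score of [1] without the division by $\|y\|_m$.

The exhaustive regressor (ESR) minimizes the score for each value of $|\mathcal A|$. The greedy backward regressor (GBSR) enlarges $\mathcal A$ one item at a time, keeping the score as small as possible.

The score of a single item is the modulus of its fitted coefficient times its distance to the span of the other items [1, Lemma 1]. For $0\le\varepsilon<1$, define
$$\omega_p(\varepsilon)=\inf\big\{\|P\|_{L^2(\mu|_E)}:\ \mu(E)\ge1-\varepsilon,\ \deg P\le p,\ \text{some coefficient of }P\text{ equals }1\big\}.$$
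Thus $\omega_p(0)$ is the smallest such distance for an infinitely long trajectory. The number $\omega_p(\varepsilon)$ is its worst value after a fraction $\varepsilon$ of the data is deleted.

### 2.3 Hyperbolic measures

The measure $\mu$ is *hyperbolic* if the flow direction carries its only zero Lyapunov exponent. Almost every $x$ then has analytic strong stable and unstable manifolds $W^s(x)$ and $W^u(x)$, whose dimensions satisfy $d_s+d_u=d-1$.

Fix $F=\varphi^{t_0}$, $t_0>0$, with all powers ergodic. This excludes only countably many $t_0$. We use the following standard facts. The stable versions of (F1) and (F2) follow by reversing time.

**(F1) Local manifolds.** This is Pesin's theorem for the holomorphic extension of $F$ [15, 16]. There is $\chi_0>0$, and there are sets $\Lambda$ of measure arbitrarily close to one with constants $C_\Lambda$, such that the following holds for each $y\in\Lambda$.

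- There is a holomorphic map $\psi_y:B\to\mathbb C^d$, $B\subset\mathbb C^{d_u}$, with $\psi_y(0)=y$. It maps the real points of $B$ onto a neighborhood of $y$ in $W^u(y)$.
- The map $\psi_y$ has an affine left inverse, and both maps are $C_\Lambda$-Lipschitz.
- The sets $F^{-n}\psi_y(B)$, $n\ge0$, have diameter at most $C_\Lambda e^{-\chi_0n}$. They stay in a complex neighborhood of $K$ on which $F^{\pm1}$ are holomorphic and Lipschitz.

**(F2) Conditional measures** [17, 18]. There is a measurable partition $\xi$, refined by $F^{-1}\xi$, such that for almost every $x$ the atom $\xi(x)$ is a relatively compact neighborhood of $x$ in $W^u(x)$. Its conditional measures $\mu^u_x$ are, locally and up to normalization, independent of $\xi$.

**(F3) Entropy** [16, 18]. If $\mu$ has positive entropy, then $\mu_x^u$ and $\mu_x^s$ have no atoms. If also $d=3$, then $\mu$ is hyperbolic.

**(F4) SRB measures** [16]. A hyperbolic measure is *SRB* if the $\mu_x^u$ are absolutely continuous. We include attracting limit cycles, where $d_u=0$. Up to an arbitrarily small measure, an SRB measure is covered by finitely many *rectangles*.

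A rectangle consists of the intersection points $[V,W]$ of a family of local stable manifolds $V$ with a family of local weak-unstable manifolds $W$. Each $W$ lies in one $(d_u+1)$-patch. By absolute continuity of the stable holonomy, $\mu$ has on each rectangle a density with respect to a product probability measure $\pi(dV)\,\pi'(dW)$.

### 2.4 Plurisubharmonic functions

For a plurisubharmonic (psh) function $v$, put $S_v(\zeta,r)=\sup_{B(\zeta,r)}v$.

**(F5)** [19] The function $S_v(\zeta,r)$ is convex in $\log r$. A sequence of psh functions on $B$ with a common upper bound either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a psh function $v\not\equiv-\infty$.

**(F6)** (Siu [20]) If $v\not\equiv-\infty$ is psh on $B$ and $a>0$, then
$$\Big\{\zeta:\ \lim_{r\to0}S_v(\zeta,r)/\log r\ge a\Big\}$$
is a proper analytic subset of $B$.

**(F7)** (Ohsawa–Takegoshi extension, in the form of [21]) If $v$ is psh on $\mathbb C^d$ and $v(z_0)=0$, there is an entire function $g$ with $g(z_0)=1$ and
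$$\int_{\mathbb C^d}|g|^2e^{-v}(1+|z-z_0|^2)^{-d-1}\le C_d .$$

## 3 Theoretical result: Score and entropy

### 3.1 The dichotomy

Call a hyperbolic measure **thick** if, for almost every $x$, the measures $\mu_x^s$ and $\mu_x^u$ give zero mass to every real-analytic hypersurface of their leaves. Hypersurfaces need not be closed.

In a one-dimensional leaf a hypersurface is a point. By (F3), **every ergodic measure of positive entropy in $\mathbb R^3$ is thick.**

**Theorem 1.** *Let $\mu$ be thick.*

*(a) For every $\varepsilon\in[0,1)$ there is $C$ such that $\omega_p(\varepsilon)\ge e^{-Cp}$ for all $p$.*

*(b) There is $\kappa>0$ such that, for $\mu$-almost every $x$ and every $T>0$,*
$$|P(z)|\le C(x,T)\,p^{\kappa}\,\|P\|_{L^2(\mu)}$$
*whenever $\deg P\le p$ and $z\in\mathbb C^d$ is within $p^{-\kappa}$ of the orbit segment $\{\varphi^tx:0\le t\le T\}$.*

By Cauchy's estimate, (b) bounds $\nabla P$ along the segment by $Cp^{2\kappa}\|P\|_{L^2(\mu)}$. This includes the derivatives that point away from the data.

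**Theorem 2.** *Let $\mu$ be an SRB measure that is not thick. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $p$,*
$$\omega_p(\varepsilon)\le\exp\big(-c\,p^{d/(d-1)}\big).$$

For SRB measures, thickness is therefore equivalent to Theorem 1(a). For $\varepsilon>0$, no growth rate of $\log(1/\omega_p(\varepsilon))$ strictly between $p$ and $p^{d/(d-1)}$ occurs.

**Remark 1.** The exponential order in (a) is that of data filling a cube: on $[-1,1]$, the monomial $x^p$ is within $2^{1-p}$ of the lower powers.

**Remark 2.** A thick measure charges no pluripolar set. Indeed, for a compact pluripolar set $E$ and any $a$, some nonconstant polynomial satisfies $\sup_E|P|<e^{-a\deg P}\|P\|_\Omega$ [22]. Then (A.6) below gives $\mu(E)=0$.

### 3.2 Main estimates

For a psh function $v\not\equiv-\infty$ bounded above on $B$, put
$$M(v)=\sup_Bv,\qquad N(v)=M(v)-\sup_{\frac12B}v .$$
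The number $N(v)$ is the doubling index.

**Lemma 1.** *(a) For $\zeta\in\frac18B$ and $r\le\frac12$, we have $S_v(\zeta,r)\ge M(v)-3N(v)\log(1/r)$.*

*(b) Let $\nu$ be a probability measure on $\frac18B$ that charges no proper analytic subset of $B$. Let $A\ge1$ and $\varepsilon_0>0$. For all large $L$, every such $v$ satisfies*
$$\nu\{\zeta:\ S_v(\zeta,e^{-AL})<M(v)-\varepsilon_0LN(v)\}\le\varepsilon_0 .$$

The dynamics lets us apply Lemma 1 at successive scales inside a leaf. The doubling index then decays exponentially, which gives the next estimate.

**Lemma 2.** *Let $\mu$ be thick. There are $\delta>0$ and sets $H\subset K$ of measure arbitrarily close to one with the following property. For every complex neighborhood $\Omega'$ of $K$ and every $T>0$ there is $C$ such that*
$$\mu\{x\in\varphi^sH:\ |\nabla g(x)|\ge\max(e^{-Q},\tau|g(x)|)\}\le CQ^2\tau^{-\delta}$$
*for all $s\in[0,T]$, all $Q,\tau\ge1$, and all holomorphic $g$ on $\Omega'$ with $|g|\le1$.*

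Applying this to all derivatives of a polynomial combines the leafwise estimates. No product structure of $\mu$ is needed.

**Lemma 3.** *With $H$ and $T$ as above, let $\deg P\le p$, $\tau\ge2$ and $s\in[0,T]$. Outside a subset of $\varphi^sH$ of measure at most $Cp^{d+2}\tau^{-\delta/2}$,*
$$|\partial^\alpha P(x)|\le\tau^{|\alpha|}|P(x)|\quad\text{for every }\alpha .$$

## 4 Dictionary selection and recovery of dynamics

Suppose we observe $y_j=f(x_j)+e_j$ at points $x_j\in K$, and that
$$\|P\|_m\ge\tfrac12\|P\|_{L^2(\mu)}\quad\text{whenever }\deg P\le p. \tag{4.1}$$
For thick $\mu$ and fixed $p$, the ergodic theorem gives (4.1) for all large $m$ along almost every orbit of $F$.

We treat each coordinate separately and let $\eta$ be the largest value of $\|\mathcal P_De\|_m$ over the coordinates. Given a tolerance $\theta$, we discard in each coordinate any set of score at most $\theta$ and refit by least squares. Call the resulting vector field $G$ and its flow $\varphi_G^t$.

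**Theorem 3.** *Let $\mu$ be thick. There is $\rho\in(0,1)$ such that the following holds with $\mathcal E=\theta+\eta+\rho^p$.*

*(a) For almost every $x$ and every $T$ there is $C=C(x,T)$ with this property. If (4.1) holds and $Cp^{2\kappa}\mathcal E\le1$, then $\varphi_G^tx$ exists on $[0,T]$, and on that interval*
$$|\varphi_G^tx-\varphi^tx|+\|D\varphi_G^t(x)-D\varphi^t(x)\|\le Cp^{2\kappa}\mathcal E .$$

*(b) Let $f$ be a polynomial of degree at most $p$ whose nonzero coefficients have modulus at least $c_{\min}$. Suppose that (4.1) holds and*
$$\eta\le\theta<\tfrac12\omega_p(0)\,c_{\min}-\eta .$$
*Then ESR and GBSR, stopped at the last level with score at most $\theta$, return exactly the terms of $f$.*

*(c) Let $x_j=\varphi^{j\Delta}x_0$ with $x_0\sim\mu$. Let the $e_j$ be independent, centered, of bounded variance, and independent of $x_0$. Suppose that for some $\beta>0$ and all polynomials $g$,*
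$$\operatorname{Var}\Big(\frac1m\sum_jg(x_j)\Big)\le Cm^{-\beta}\|g\|^2_{C^1(\Omega)}. \tag{4.2}$$
*Take $\theta=m^{-1/3}$ and any $p\to\infty$ with $p=o(\log m)$. Then $p^{2\kappa}\mathcal E\to0$ in probability, and (4.1) holds with probability tending to one. If $f$ is a polynomial, so do all hypotheses of (b).*

The rule in (c) needs no knowledge of the noise level, the true degree or the size of the coefficients. Part (a) does not require $f$ to lie in the library, and it assumes no bound on the derivatives of $G$. It proves the no-blow-up assumption of [1] on each finite horizon for typical initial states.

## 5 Examples

### 5.1 Lorenz system

At the classical parameters, the Lorenz system has an SRB measure of positive entropy that mixes exponentially [23, 24]. Hence (4.2) holds, and Theorems 1 and 3 apply in full. At other parameters, Theorem 1 and Theorem 3(a,b) apply to every compactly supported ergodic measure of positive entropy.

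### 5.2 Low-dimensional attractors in high dimension

Let $\dot w=f_0(w)$ be analytic in $\mathbb R^3$, with a compactly supported ergodic measure $\mu_0$ of positive entropy. Let $h$ be a polynomial such that the signal $t\mapsto h(\varphi^tw)$ determines $w\in\operatorname{supp}\mu_0$. Append damped modes
$$\dot z_j=-\lambda_jz_j+h(w),\qquad j=1,\dots,d-3 .$$
Let $\mu$ be the lift of $\mu_0$ to the invariant graph $z_j=\int_{-\infty}^0e^{\lambda_jt}h(\varphi^tw)\,dt$.

**Proposition 1.** *For Lebesgue-almost every $(\lambda_j)\in(0,\infty)^{d-3}$, the measure $\mu$ is thick.*

For the Lorenz system we may take $h=w_1$. The first equation recovers $w_2$ from this signal. The second recovers $w_3$ unless $w_1\equiv0$, and the only bounded complete orbit with $w_1\equiv0$ is the origin.

If every $\lambda_j$ exceeds the Lipschitz constant of $f_0$ on $\operatorname{supp}\mu_0$, the graph is Lipschitz by Gronwall's inequality. Its dimension is then at most three, however large $d$ is.

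### 5.3 Limit cycles

The stable conditional measures of a hyperbolic attracting limit cycle are point masses, so Theorem 2 applies. The long-time conditioning of the library on a limit cycle is therefore of a different order than on a thick attractor.

## 6 Conclusion

For SRB measures, thickness decides whether a polynomial library is only exponentially ill-conditioned. For thick measures, the projected score controls trajectories and their linearizations with a loss polynomial in the degree.

Several limitations remain. The constants are not explicit, and the converse is proved only for SRB measures. The states are assumed to be observed exactly. Theorem 3(a) concerns finite horizons and does not assert that the learned model has a nearby attractor.

## Appendix A Collection of Proofs

### A.1 Proof for Lemma 1

(a) We have $S_v(\zeta,\frac58)\ge M-N$ and $S_v(\zeta,\frac78)\le M$. By convexity, the slope of $S_v$ in $\log r$ is at most $N/\log\frac75\le3N$ for $r\le\frac58$. Hence
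$$S_v(\zeta,r)\ge M-N-3N\log\tfrac5{8r}\ge M-3N\log\tfrac1r .$$

(b) If $N=0$, then $v$ is constant and the set is empty. So we may normalize $M=0$ and $N=1$.

Suppose the claim fails for $L_i\to\infty$ and functions $v_i$. By (F5), we may assume $v_i\to v\not\equiv-\infty$ in $L^1_{\rm loc}$. The set $Z$ of points that are exceptional for infinitely many $i$ has $\nu(Z)\ge\varepsilon_0$.

If $\zeta$ is exceptional for $v_i$, then convexity and $S_{v_i}(\zeta,\frac12)\le0$ give
$$S_{v_i}(\zeta,r)\le\frac{\varepsilon_0}{A}\log(2r),\qquad e^{-AL_i}\le r\le\tfrac12 .$$
For $\zeta\in Z$, this bound passes to $v$ almost everywhere on $B(\zeta,r)$, for every $r\le\frac12$. It then holds everywhere on that ball by the submean inequality. By (F6), $Z$ lies in a proper analytic subset of $B$, a contradiction. ∎

### A.2 Proof for Lemma 2

We first take $s=0$ and replace $\nabla g$ by the derivative $\nabla^ug$ along $W^u$.

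**Step 1: Good times.** Take $\Lambda$ in (F1) with $\mu(\Lambda)>0.999$. Replace $F$ by a power, and $\chi_0$ by the corresponding multiple, so that $C_\Lambda^2e^{-\chi_0}<\frac38$.

Let $y,y'\in\Lambda$ and $k\ge1$. Suppose $F^k\psi_y(\zeta)=\psi_{y'}(\zeta')$ for some real $\zeta,\zeta'\in\frac18B$. Let $J$ be $F^{-k}\psi_{y'}$ followed by the left inverse of $\psi_y$. Then $J(\zeta')=\zeta$, and the diameter bound gives $J(B)\subset\frac12B$.

The identity $\psi_yJ=F^{-k}\psi_{y'}$ holds at real points near $\zeta'$, because both charts parametrize the same leaf. By analytic continuation it holds on $B$. It follows that $J$ is injective, with an inverse that is $e^{Ck}$-Lipschitz. So there is $A\ge1$ such that
$$B(\zeta,e^{-Ak})\subset J(\tfrac12B),\qquad J(B)\subset\tfrac12B. \tag{A.1}$$
We also take $e^A$ larger than the Lipschitz constant of $F$, and we put $\varepsilon_0=1/(256A)$.

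Call $y$ *good* if

- $y\in\Lambda$;
- $\xi(y)\subset\psi_y(\frac18B\cap\mathbb R^{d_u})$;
- the measure $(\psi_y^{-1})_*\mu^u_y$ satisfies the conclusion of Lemma 1(b) for $A,\varepsilon_0,L$.

The leaf diameters of the atoms of $F^{-j}\xi$ tend to zero in measure. Replacing $\xi$ by $F^{-j}\xi$ for a large $j$ therefore makes the second condition hold on nearly all of $\Lambda$.

The real points of a proper analytic subset of $B$ are covered by countably many real-analytic hypersurfaces. By thickness, Lemma 1(b) applies, and the third condition holds at nearly all of these points once the integer $L$ is large. We fix $\xi$ and $L$ so that the good points have measure above $0.995$.

An atom of $\xi$ is *good* if its good points have positive conditional measure. A time $n$ is *good* for $x$ if $\xi(F^nx)$ is good, and *bad* otherwise.

Let $H$ be the set of $x$ such that, for every $n\ge n_0$, at most $n/100$ of the times in $[0,n]$ are bad. By the ergodic theorem, $\mu(H)\to1$ as $n_0\to\infty$. The constants $A$ and $L$ do not depend on $n_0$.

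**Step 2: Doubling indices.** Work on one atom of $\xi$ with its conditional probability. Let $\mathcal F_n$ be the filtration given by the partitions $F^{-n}\xi$. On this atom they are countable modulo null sets, by (F2).

Choose a good point in each good atom of $\xi$ that occurs. At a good time $n$, let $y$ be the point chosen in $\xi(F^nx)$, and put
$$\Psi_n=F^{-n}\psi_y,\qquad \zeta_n=\Psi_n^{-1}(x).$$
The chart $\Psi_n$ is $\mathcal F_n$-measurable. By invariance of $\mu$, the conditional law of $\zeta_n$ given $\mathcal F_n$ is $(\psi_y^{-1})_*\mu_y^u$.

Choose $n_1\ge n_0$ so that $\Psi_n(B)\subset\Omega'$ at all good times $n\ge n_1$. At these times,
$$|\nabla^ug(x)|\le Ce^{An}|\nabla(g\circ\Psi_n)(\zeta_n)|. \tag{A.2}$$
Let $T_0$ be the first such time. On $H$ we have $T_0\le2n_1$. We discard the atoms where $g\circ\Psi_{T_0}\equiv0$, since $\nabla^ug=0$ there.

Put $v_n=\log|g\circ\Psi_n|$, $M_n=M(v_n)$ and $N_n=N(v_n)$. By the second inclusion in (A.1), good times $j<j'$ satisfy $M_{j'}\le M_j-N_j$. Telescoping and using the first inclusion, we obtain for good $n$
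$$\sum_{\substack{n<j\le n+k\\ j\text{ good}}}N_j\ \le\ M_n-S_{v_n}(\zeta_n,e^{-Ak})\ \le\ 3AkN_n. \tag{A.3}$$
The last inequality is Lemma 1(a). By Lemma 1(b), the middle term for $k=L$ is at most $\varepsilon_0LN_n$ with conditional probability at least $1-\varepsilon_0$ given $\mathcal F_n$.

**Step 3: Stopping times.** Let $T_{i+1}$ be the first good time $j>T_i$ such that
$$N_j\le2\varepsilon_0N_{T_i},\qquad\text{or}\qquad j>T_i+L\ \text{ and }\ N_j\le12AN_{T_i}.$$
Call step $i$ a *drop* if the first inequality holds.

Suppose $k\ge4L$ and at least half of the times in $(T_i,T_i+k]$ are good. Then at least $k/4$ of those good times exceed $T_i+L$, and (A.3) gives
$$T_{i+1}\le T_i+k. \tag{A.4}$$
In particular, all $T_i$ are almost surely finite.

Let $E_i$ be the event that step $i$ is not a drop, although at least half of the times in $(T_i,T_i+L]$ are good. A step that is not a drop lasts longer than $L$, so $E_i\in\mathcal F_{T_{i+1}}$.

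On $E_i$, the sum in (A.3) with $n=T_i$ and $k=L$ exceeds $\varepsilon_0LN_{T_i}$. Hence $\Pr(E_i\mid\mathcal F_{T_i})\le\varepsilon_0$. The probability that at least $I/4$ of $E_0,\dots,E_{I-1}$ occur is therefore at most $2^I\varepsilon_0^{I/4}\le2^{-I}$.

Now let $x\in H$, let $n$ be large in terms of $n_1$ and $L$, and put $I=\max\{i:T_i\le n\}$. Consider the gaps strictly between consecutive stopping times, together with $(T_I,n]$. By (A.4), each of them either has fewer than $4L$ elements or is more than half bad. Thus
$$n-2n_1\le5L(I+1)+n/50,$$
which gives $I\ge n/(6L)$.

A step that is neither a drop nor an occurrence of $E_i$ contains more than $L/2$ bad times. There are at most $n/(50L)<I/4$ such steps.

Consequently, outside an event of probability at most $2\cdot2^{-n/(6L)}$, at least half of the first $I$ steps are drops. Since $2\varepsilon_0\cdot12A<\frac14$, we then have
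$$N_{T_I}\le2^{-n/(6L)}N_{T_0}. \tag{A.5}$$

**Step 4: The leafwise estimate.** Suppose $x\in H$ and $|\nabla^ug(x)|\ge e^{-Q}$. Then (A.2), Cauchy's estimate and $|g|\le1$ give $N_{T_0}\le CQ$.

By Montel's theorem and the maximum principle, there is $c_0>0$ with this property: a bounded holomorphic $h\not\equiv0$ on $B$ with $N(\log|h|)\le c_0$ satisfies $|h|\ge\frac12\sup_B|h|$ on $\frac12B$. So if $N_{T_I}\le c_0$, then $g(x)\ne0$, and (A.2) gives
$$|\nabla^ug(x)|\le C_1e^{An}|g(x)| .$$

Take the largest $n$ with $C_1e^{An}<\tau$, and put $\delta=\log2/(6LA)$. If $Q\tau^{-\delta}$ is below a small constant, then $n$ is large and (A.5) implies $N_{T_I}\le c_0$. Integrating over the atoms of $\xi$, we get
$$\mu\{x\in H:\ |\nabla^ug(x)|\ge\max(e^{-Q},\tau|g(x)|)\}\le CQ\tau^{-\delta}.$$
If $Q\tau^{-\delta}$ is not small, this bound is trivial. Reversing time gives the same bound along $W^s$.

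**Step 5: The flow direction.** For $x\in K$, the function $h(t)=g(\varphi^tx)$ is holomorphic and bounded by one on a fixed disc $|t|<4r$. Suppose $|h'|\ge e^{-Q}$ somewhere on $[0,r]$.

By Jensen's formula, $h$ has at most $CQ$ zeros $t_j$ in $|t|\le3r$. By the Borel–Carathéodory inequality,
$$\Big|\frac{h'(t)}{h(t)}-\sum_j\frac1{t-t_j}\Big|\le CQ\quad\text{on }[0,r].$$
The subset of $[0,r]$ where $|h'|\ge\tau|h|$ therefore has length at most $CQ^2/\tau$. Averaging over $x$ and using invariance of $\mu$ gives the required bound for $f\cdot\nabla g$.

Finally, intersect the stable and unstable sets $H$. Remove a set of small measure on which the three directions are nearly dependent or $|f|$ is small. On what remains,
$$|\nabla g|\le C\max(|\nabla^ug|,|\nabla^sg|,|f\cdot\nabla g|).$$
This proves the lemma for $s=0$. For $s\in[0,T]$, apply that case to $g\circ\varphi^s$ on a smaller neighborhood of $K$. ∎

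### A.3 Proof for Lemma 3

Normalize $\max_\alpha\|\partial^\alpha P\|_\Omega=1$. Taylor's formula gives $\max_\alpha|\partial^\alpha P(x)|\ge c$ for every $x\in K$.

Suppose the conclusion fails at $x$. Then $\tau^{-|\alpha|}|\partial^\alpha P(x)|$ is maximized at some $\alpha\ne0$, and the maximum is at least $c\tau^{-p}$. Write $\partial^\alpha P=\partial_ig$, where $g$ is a derivative of $P$ of order $|\alpha|-1$. Then
$$|\nabla g(x)|\ge\max(c\tau^{-p},\tau|g(x)|).$$
Apply Lemma 2 with $Q=p\log\tau+C$ to each of the at most $n_p$ derivatives $g$. The total exceptional measure is at most $Cp^{d+2}(\log\tau)^2\tau^{-\delta}\le Cp^{d+2}\tau^{-\delta/2}$. ∎

### A.4 Proof for Theorem 1

Polynomials may have complex coefficients in this proof. The conclusion of Lemma 3 and Taylor's formula imply
$$|P(z)|\le e^{\sqrt d\,\tau|z-x|}|P(x)|,\qquad \|P\|_\Omega\le C\tau^p|P(x)| .$$
So we can fix $\kappa\ge d/2+3$, depending only on $d$ and $\delta$, such that
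$$\sup_{|z-x|\le p^{-\kappa}}|P(z)|\le e\,|P(x)| \tag{$*$}$$
outside a subset of $\varphi^sH$ of measure at most $Cp^{-d-6}$.

**(a)** Put
$$\Phi(p,a)=\sup_{\deg P\le p}\mu\{x\in H:\ |P(x)|<e^{-ap}\|P\|_\Omega\}.$$
For fixed $p$, the second inequality above shows that $\Phi(p,a)\to0$ as $a\to\infty$. We make this uniform in $p$ by lowering the degree.

Let $p$ be large, put $q=\lceil\log^2p\rceil$, and let $\|P\|_\Omega=|P(z_0)|=1$ with $z_0\in\overline\Omega$. Apply (F7) to $v=(2q/p)\log|P|$, and call the resulting function $\tilde P$.

Since $|P(z)|\le\max(1,|z|)^p$, the function $|\tilde P|^2(1+|z|^2)^{-q-d-1}$ is integrable. Hence $\tilde P$ is a polynomial of degree at most $q$. Also $\|\tilde P\|_\Omega\ge1$.

Suppose $|P(x)|<e^{-a'p}$ and $(*)$ holds at $x$. The submean inequality on $B(x,p^{-\kappa})$ gives
$$|\tilde P(x)|\le Cp^{\kappa d}e^{-a'q}<e^{-(a'-C_2/\log p)\,q}.$$
Therefore, for all large $p$,
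$$\Phi(p,\,a+C_2/\log p)\le\Phi(q,a)+1/p .$$

Iterate $p\mapsto\lceil\log^2p\rceil$ until the degree falls below a large number $p_*$. Along the way, the terms $1/\log p$ sum to at most one, and the terms $1/p$ sum to at most $2/p_*$. Thus
$$\sup_p\Phi(p,a+C_2)\le\max_{q<p_*}\Phi(q,a)+2/p_* .$$
Let $a\to\infty$, then $p_*\to\infty$, then $\mu(H)\to1$. We obtain
$$\lim_{a\to\infty}\ \sup_p\ \sup_{\deg P\le p}\ \mu\{|P|<e^{-ap}\|P\|_\Omega\}=0. \tag{A.6}$$

Choose $a$ so that this supremum is at most $(1-\varepsilon)/2$. If $\mu(E)\ge1-\varepsilon$, then
$$\|P\|_{L^2(\mu|_E)}\ge\sqrt{(1-\varepsilon)/2}\;e^{-ap}\|P\|_\Omega. \tag{A.7}$$
Since $\|P\|_\Omega$ dominates the coefficients, (a) follows.

**(b)** Let $P_1,\dots,P_{n_p}$ be an orthonormal basis in $L^2(\mu)$ of the polynomials of degree at most $p$. Call $y$ *$p$-regular* if every $P_j$ satisfies $(*)$ at $y$ and $\sum_j|P_j(y)|^2\le n_pp^6$. The points of $\varphi^sH$ that are not $p$-regular have measure at most $Cp^{-6}$.

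Apply Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma. For almost every $x\in H$ and all large $p$, the point $\varphi^sx$ is $p$-regular for all $s\in[0,T]$ outside a set of length at most $p^{-3}$.

Let $\|P\|_{L^2(\mu)}=1$ and $|w|\le p^{-\kappa}$, and put $h(s)=P(\varphi^sx+w)$. At regular times, the Cauchy–Schwarz inequality gives $|h(s)|\le Cp^{d/2+3}$.

By (A.7), $h$ is bounded by $e^{Cp}$ on a fixed complex neighborhood of $[0,T]$. Its Chebyshev expansion therefore gives a polynomial of degree $O(p)$ that is within $1$ of $h$ on $[0,T]$.

The classical Remez inequality [25] states that a polynomial of degree $k$, bounded by one on an interval outside a subset of relative length $b\le\frac12$, is bounded by $e^{Ck\sqrt b}$ on the whole interval. Here $k\sqrt b=O(p^{-1/2})$, so $|h|\le Cp^\kappa$ on $[0,T]$.

The finitely many small $p$ are absorbed into $C(x,T)$. Let $\mu(H)\to1$ and let $T$ run through the integers. ∎

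### A.5 Proof for Theorem 2

The unstable conditional measures charge no hypersurface, so the stable ones must. Split each $\mu_x^s$ into a part carried by countably many analytic hypersurfaces and a part that charges none. This splitting is unique and is preserved by the flow. By ergodicity the second part vanishes, so $\mu_x^s$ is carried by countably many $(d_s-1)$-patches.

Use (F4), and discard a set of total measure at most $\varepsilon/2$. In each of finitely many rectangles we retain a set $E$ with two properties, for some integer $k$:

- the density of $\mu$ with respect to $\pi\times\pi'$ is at most $k$ on $E$;
- each set $E\cap V$ lies in $k$ patches of dimension $d_s-1$.

Fix an integer $\ell$. For each $W$, let $\mathcal Q_W$ be the space of polynomials of degree below $\ell$ in its patch coordinates. Its dimension is at most $\ell^{d_u+1}$.

Draw $V_1,\dots,V_n$ independently from $\pi$. Call $[V,W]$ *controlled* if
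$$|(q1_E)([V,W])|^2\le\sum_{i=1}^n|(q1_E)([V_i,W])|^2\quad\text{for all }q\in\mathcal Q_W .$$

Fix $W$ and draw $V$ from $\pi$ as well. Evaluating the functions $q1_E$ at the $n+1$ points gives a subspace of $\mathbb C^{n+1}$. The diagonal entries of its orthogonal projector sum to at most $\ell^{d_u+1}$. If $[V,W]$ is not controlled, the entry belonging to $V$ exceeds $\frac12$. By exchangeability, this has probability at most $2\ell^{d_u+1}/(n+1)$.

Now integrate over $W$. With $n=C\ell^{d_u+1}$, we can fix the $V_i$ in every rectangle so that the uncontrolled retained points have total $\mu$-measure at most $\varepsilon/2$.

For each patch $\Theta$ on each chosen $V_i$, require $P\circ\Theta$ to vanish to order $\ell$ at $0$. The number of real linear conditions on $P$ is at most
$$C\ell^{d_u+1}\ell^{d_s-1}=C\ell^{d-1}.$$
Take $\ell=\lfloor cp^{d/(d-1)}\rfloor$ with $c$ small. Then a real polynomial $P$ of degree at most $p$ satisfies all the conditions and has $\|P\|_\Omega=1$.

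By the Schwarz lemma, $|P|\le2^{-\ell}$ on each $E\cap V_i$. On each $W$, the polynomial $P$ is within $2^{1-\ell}$ of its Taylor polynomial in $\mathcal Q_W$. At every controlled retained point it follows that
$$|P|\le(2+3\sqrt n)\,2^{-\ell}.$$
These points have measure at least $1-\varepsilon$. Some coefficient of $P$ has modulus at least $e^{-Cp}$, and dividing by it proves the theorem. ∎

### A.6 Proof for Theorem 3

(a) Compact subsets of $\mathbb R^d$ are polynomially convex. By the Bernstein–Walsh theorem [22], there are $\rho<1$ and real polynomial fields $f_p$ of degree at most $p$ with $|f-f_p|\le C\rho^p$ on a fixed complex neighborhood of $K$. On the samples,
$$G-f_p=(G-\mathcal P_Dy)+\mathcal P_D(e+f-f_p).$$
Hence $\|G-f_p\|_m\le C\mathcal E$, and (4.1) gives the same bound in $L^2(\mu)$.

By Theorem 1(b) and Cauchy's estimate,
$$|G-f|\le Cp^\kappa\mathcal E,\qquad \|DG-Df\|\le Cp^{2\kappa}\mathcal E$$
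within distance $cp^{-\kappa}$ of the orbit segment. While $\varphi_G^tx$ stays in this tube, Gronwall's inequality gives $|\varphi_G^tx-\varphi^tx|\le Cp^\kappa\mathcal E$. If $p^{2\kappa}\mathcal E$ is small, it therefore cannot leave the tube before time $T$. Gronwall's inequality for the variational equations gives the bound on the derivatives.

(b) This step follows the argument of [8, 9]. If $\mathcal A$ contains no true term, then $\operatorname{Score}(\mathcal A)\le\eta\le\theta$.

If $\mathcal A$ contains a true term, the distance from $f$ to the span of $D\setminus\mathcal A$ is at least $\frac12\omega_p(0)c_{\min}$, by (4.1). Then $\operatorname{Score}(\mathcal A)>\theta$. Both regressors therefore remove exactly the false terms before the score exceeds $\theta$.

(c) By Theorem 1(a), the smallest eigenvalue of the monomial Gram matrix in $L^2(\mu)$ is at least $e^{-Cp}=m^{-o(1)}$. By (4.2), the empirical Gram matrix differs from it by $O(e^{Cp}m^{-\beta/2})$ in probability. This gives (4.1) with probability tending to one.

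Next, $\mathbb E\eta^2\le Cn_p/m$, so $\eta\le\theta$ with probability tending to one. Finally, $p^{2\kappa}(\theta+\rho^p)\to0$ and $\theta/\omega_p(0)\to0$. ∎

### A.7 Proof for Proposition 1

Let $-\chi$ be the negative exponent of $\mu_0$. We may assume that $\chi,\lambda_1,\dots,\lambda_{d-3}$ are rationally independent.

The lift $\mu$ is ergodic and hyperbolic. Its unstable conditional measures are one-dimensional and have no atoms, by (F3). Its stable leaves are $W^s(w)\times\mathbb R^{d-3}$, and its stable conditional measures are the lifts of those of $\mu_0$.

**Step 1: Linear coordinates.** One-dimensional stable leaves admit analytic linearizing parameters [15, 26]. These are germs $\gamma_w$ with $\gamma_w(0)=w$ and
$$\varphi^t\gamma_w(\sigma)=\gamma_{\varphi^tw}(b_t\sigma),\qquad \log|b_t|=-\chi t+o(|t|),$$
such that $\gamma_{\varphi^tw}$ is holomorphic and bounded on a disc of radius $e^{-o(|t|)}$.

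Write $h(\gamma_w(\sigma))=\sum_ih_i(w)\sigma^i$. For $\lambda=\lambda_j$ and $k=\lfloor\lambda/\chi\rfloor$, put
$$a(t,\sigma)=\sum_{i\le k}h_i(\varphi^tw)\,b_t^i\sigma^i$$
and
$$Y_j=z_j-\int_{-\infty}^0e^{\lambda t}a(t,\sigma)\,dt+\int_0^\infty e^{\lambda t}\big[h(\varphi^t\gamma_w(\sigma))-a(t,\sigma)\big]\,dt .$$
Since $k\chi<\lambda<(k+1)\chi$, both integrals converge to analytic functions of $\sigma$. Substituting the solution of the equation for $z_j$ shows that the flow multiplies $Y_j$ by $e^{-\lambda t}$.

Thus $(\sigma,Y_1,\dots,Y_{d-3})$ are centered analytic coordinates on the stable leaf, and the flow is diagonal in them. At the point of the invariant graph above $w'=\gamma_w(\sigma)$,
$$Y_j=\int_{\mathbb R}e^{\lambda t}\big[h(\varphi^tw')-a(t,\sigma)\big]\,dt. \tag{A.8}$$

**Step 2: Coordinate hyperplanes are null.** The hyperplane $\sigma=0$ is null by (F3).

Draw $w$ from $\mu_0$ and $w'$ from its stable conditional measure. Suppose that, with positive probability, the bracket in (A.8) vanishes for all $t$. Then, for a set of $w$ of positive measure, $a(t,\sigma)$ is bounded in $t$ for infinitely many $\sigma$. Each coefficient $h_i(\varphi^tw)b_t^i$, $i\le k$, is then bounded in $t$.

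Since $|b_t|\to\infty$ as $t\to-\infty$, the ergodic theorem forces $h_i=0$ almost everywhere for $1\le i\le k$. It follows that $h(\varphi^tw')=h(\varphi^tw)$ for all $t$, so $w'=w$. This contradicts (F3).

For almost every pair $(w,w')$, the Laplace transform (A.8) is therefore a nonzero analytic function of $\lambda\in(k\chi,(k+1)\chi)$. By Fubini's theorem, for almost every $\lambda_j$ the hyperplane $Y_j=0$ is null in the leaf of almost every point.

**Step 3: Other hypersurfaces are null.** Suppose not. Let $\ell<d_s$ be the least dimension of an analytic submanifold charged by the stable conditional measures. As in A.5, these measures are carried by countably many $\ell$-dimensional analytic submanifolds.

By minimality of $\ell$, the points where two of them meet with different germs form a null set. So almost every $x$ lies on a well-defined germ $Z_x$ of positive measure, and the flow preserves these germs. Let $\mathcal I_x$ be the ideal of $Z_x$, and let $\mathfrak m$ be the maximal ideal at $x$.

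For each $q$, the $q$-jets of $\mathcal I_x$ form a measurable invariant subbundle. The cocycle on jets is diagonal in the monomials in $(\sigma,Y)$, and its exponents are distinct by rational independence. By Oseledets' theorem, the subbundle is spanned by monomials.

For $q=1$ it contains some coordinate $Y$. It then contains $Y$ for every $q$, so $Y\in\mathcal I_x+\mathfrak m^{q+1}$ for every $q$. Krull's intersection theorem gives $Y\in\mathcal I_x$. Hence $Z_x$ lies in a coordinate hyperplane, contradicting Step 2. ∎
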